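# When Is the Logarithm Necessary in Sparse Preference Learning? A Spectral Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

On the worst design, a $k$-sparse reward in dimension $d$ is learned from $n$ pairwise comparisons at rate $(k/n)\log(d/k)$. We ask which nonsingular Gram matrices actually force the logarithm, and find a threshold at condition number $d/k$. For fixed $\varepsilon>0$, every design with condition number at most $(d/k)^{1-\varepsilon}$ forces it, while some designs with condition number at most $(d/k)^{1+\varepsilon}$ have rate $k/n$, as if the support were known. We determine the optimal dependence on $\varepsilon$ on both sides. For bounded $k$ we resolve the whole transition, whose critical rate is $\sqrt{\log d}/n$. We also show that the optimal lower bound in terms of the restricted condition number loses only its logarithm, where earlier bounds lose the number itself. Finally, for Gaussian random features with an arbitrary kernel, the rate is governed by the ridge effective dimension at the level where the information gain is of order $k\log(d/k)$.

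## 1. Introduction

### 1.1 Motivation

Reward models are fitted to comparisons between alternatives that are described by many features. Yao, He and Gastpar (2025) study the case in which only $k$ of the $d$ features matter. Their $\ell_0$-constrained estimator has error $O((k/n)\log(d/k))$ in the norm induced by the Gram matrix $\Sigma$. An oracle that knows the support achieves $O(k/n)$, so the logarithm is the cost of searching for the support.

Their Theorem 3.1 makes a further, unusual assertion: once $n$ is large enough, *every* nonsingular $\Sigma$ incurs this cost. Lower bounds in sparse regression normally require nearly orthogonal columns. A bound without that requirement would be valuable, because a learner usually cannot choose the features, and learned features can be strongly correlated.

The assertion turns out to be false in general, but true far beyond near-orthogonality. This leads to our question: **how ill-conditioned must the Gram matrix be before the search for the support can become free?**

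### 1.2 Contribution

- **Lower bounds for every design.** The logarithm is unavoidable up to condition number $(d/k)^{1-\varepsilon}$. In terms of the restricted condition number $\kappa_{2k}$, we improve the classical factor $1/\kappa_{2k}$ to $1/\log(e\kappa_{2k})$.
- **Matching designs.** The restricted bound is attained for all parameters. The bound in terms of the ordinary condition number is attained outside a narrow critical window, and also inside it when $k$ is bounded.
- **Random features.** For every kernel we bound the rate above and below by one spectral functional, evaluated at sparsity levels that differ by a constant factor. Power-law spectra keep the logarithm, while Gaussian-kernel-type spectra can remove it.

**Table 1.** Minimax risk in units of $\sigma^2/n$, with $a=\log(d/k)$. The first four rows refer to the easiest design in the class. The last two refer to the average over random features, with $\alpha$ and $s$ fixed.

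| Class | Order of the risk | Result |
|---|---|---|
| Condition number $\le(d/k)^{1-\varepsilon}$, $a^{-1/3}\le\varepsilon\le1$ | $\varepsilon ka$ | Corollary 3.1 |
| Condition number $\le d/k$, $k$ bounded | $\sqrt a$ | Corollary 3.1 |
| Condition number $\le(d/k)^{1+\varepsilon}$, $\varepsilon\ge a^{-1/2}$ | $k+k/\varepsilon$ | Corollary 3.1 |
| Restricted condition number $\le\kappa$ | $k+ka/\log(e\kappa)$ | Theorems 3.1, 3.2 |
| Kernel eigenvalues $i^{-\alpha}$ | $ka$ | Corollary 3.2 |
| Kernel eigenvalues $\exp(-i^{1/s})$ | $k+(ka)^{s/(s+1)}$ | Corollary 3.2 |

## 2. Preliminaries

**Sparse random utility model (RUM).** The rows of a fixed matrix $X\in\mathbb R^{n\times d}$ are the feature differences of the compared pairs, and have norm at most $L$. The labels $y_i\in\{0,1\}$ are independent, with
$$P(y_i=0)=F\big((X\theta^*)_i/\sigma\big),\qquad \theta^*\in\Theta_{B,k}:=\{\theta:\|\theta\|_2\le B,\ \|\theta\|_0\le k\}.$$

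**Assumption 2.1 (Strong log-concavity).** $F$ is increasing and $F(t)=1-F(-t)$. On $[-BL/\sigma,BL/\sigma]$ it is $C^2$, takes values in $(0,1)$, and satisfies $(-\log F)''\ge2\gamma>0$.

We make this assumption throughout. It holds for the Bradley–Terry–Luce (BTL) and Thurstone models. With maxima over the same interval, put
$$\omega=\max\frac{F'}{F},\qquad \zeta=\frac{\max (F')^2}{F(BL/\sigma)\,(1-F(BL/\sigma))}.$$

**Performance measure.** With $\Sigma=X^\top X/n$ and $\|u\|_\Sigma^2=u^\top\Sigma u$, the normalized minimax risk of the design is
$$R_k(X)=\frac n{\sigma^2}\inf_{\tilde\theta}\sup_{\theta^*\in\Theta_{B,k}}\mathbb E\|\tilde\theta-\theta^*\|_\Sigma^2 .$$

**Admissible designs.** We call $X$ *admissible* if $\Sigma$ is nonsingular and
$$n\ge\frac{\sigma^2\,k\log(1+d/(2k))}{64B^2\zeta\,\lambda_{\min}(\Sigma)}.\tag{1}$$
This is the sample-size hypothesis of Yao et al. Any matrix $A$ with $d$ independent columns yields an admissible design: scale its rows to norm at most $L/2$ by a common factor, and compare each row with the origin sufficiently many times. We call such a design a *realization* of $A$. Its Gram matrix is proportional to $A^\top A$.

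**Spectral quantities.** We write $\kappa(\Sigma)$ for the condition number. The restricted condition number $\kappa_{2k}(\Sigma)$ is the ratio of the largest to the smallest value of $\|u\|_\Sigma^2$ over $2k$-sparse unit vectors. The top eigenvalue of the correlation matrix $(\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}})$ is $\rho(\Sigma)$.

**Conventions.** The letters $c,C$ denote positive absolute constants. The symbols $\lesssim,\gtrsim,\asymp$ may also hide dependence on $\zeta,\gamma,\omega$. We put $x_\pm=\max(\pm x,0)$ and
$$a:=\log(d/k).$$
We assume $d\ge C_0k$ for a large absolute constant $C_0$, so that $a$ is large. Otherwise there is no logarithm to discuss.

## 3. The Cost of an Unknown Support

Section 3.1 gives lower bounds, Section 3.2 shows that they are attained, and Section 3.3 treats random features. Every upper bound is achieved by the $\ell_0$-constrained maximum likelihood estimator. Proofs are in Appendix A.

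### 3.1 Minimax Lower Bounds

Define the nonincreasing function
$$\psi(b)=1+b_-+\frac{a}{\sqrt a+b_+},\qquad b\ge-a .$$

**Theorem 3.1 (Lower bounds for every design).** Every admissible design satisfies

1. $R_k(X)\gtrsim k+k\big(\log\frac{d}{k\rho(\Sigma)}\big)_+$;
2. $R_k(X)\gtrsim k+ka/\log(e\kappa_{2k}(\Sigma))$;
3. $R_k(X)\gtrsim k\,\psi(b)$ whenever $\kappa(\Sigma)\le(d/k)e^b$.

The proof is in Appendix A.2.

**Remark 3.1.** If each row of $X$ has at most $s$ nonzero entries, Cauchy–Schwarz gives $\rho\le s$. The classical BTL model, with one item's score fixed at zero, has $s=2$. Hence its rate is $ka$ on every connected comparison multigraph satisfying (1), however poorly connected.

### 3.2 Upper Bounds

**Theorem 3.2 (Easiest designs).** Let $\kappa=(d/k)e^b\ge1$.

1. Some admissible design has $\kappa_{2k}(\Sigma)\le\kappa$ and $R_k(X)\lesssim k+ka/\log(e\kappa)$.
2. Some admissible design has $\kappa(\Sigma)\le\kappa$ and
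$$R_k(X)\lesssim k\,\psi(b)\cdot\begin{cases}1,& b\le-a^{2/3}\ \text{ or }\ b\ge\sqrt a,\\ \min\{k,a^{1/6}\},&\text{otherwise.}\end{cases}$$

The proof is in Appendix A.3. Substituting $b=\varepsilon a$ in the two theorems gives the following.

**Corollary 3.1 (Phase transition).** Let $R^\star(\varepsilon)$ be the infimum of $R_k(X)$ over admissible designs with $\kappa(\Sigma)\le(d/k)^{1+\varepsilon}$. Then
$$R^\star(\varepsilon)\asymp\begin{cases}|\varepsilon|\,k\log(d/k),&-1\le\varepsilon\le-a^{-1/3},\\ k+k/\varepsilon,&\varepsilon\ge a^{-1/2}.\end{cases}$$
For bounded $k$, $R^\star(\varepsilon)\asymp\psi(\varepsilon a)$ for all $\varepsilon\ge-1$. In particular, $R^\star(0)\asymp\sqrt{\log d}$.

**Remark 3.2.** The case $\varepsilon=1$ gives designs that satisfy all hypotheses of Theorem 3.1 of Yao et al. and have $R_k\lesssim k$. So that theorem does not hold as stated. Its proof multiplies a sparse packing by the eigenvector matrix of $\Sigma$, which destroys sparsity. The worst-case rate $ka$ reported there is unaffected, and Theorem 3.1 above recovers their conclusion for all $\kappa(\Sigma)\le(d/k)^{1-\varepsilon}$ with fixed $\varepsilon>0$.

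### 3.3 Random Features

Suppose the $d$ features are independent copies of a centered Gaussian process on the alternatives. Their differences over $N\ge d$ distinct pairs form a matrix $A\in\mathbb R^{N\times d}$ with i.i.d. $\mathcal N(0,K)$ columns. Let $\lambda_1\ge\dots\ge\lambda_N>0$ be the eigenvalues of $K$. Define the effective dimension $D$ and, for $0<t<N$, the level $\nu_t$ by
$$D(\nu)=\sum_{i=1}^N\frac{\lambda_i}{\lambda_i+\nu},\qquad\qquad\sum_{i>t}\log\Big(1+\frac{\lambda_i}{\nu_t}\Big)=t\,a.\tag{2}$$
The second equation sets the information gain beyond the first $t$ directions equal to the entropy of choosing $t$ features, each from $d/k$ candidates.

**Theorem 3.3 (Rate for an arbitrary kernel).** For every $K$, realizations $X$ of $A$ satisfy
$$k+D(\nu_{k/8})\ \lesssim\ \mathbb E_A\,R_k(X)\ \lesssim\ k+D(\nu_{16k}).$$

The proof is in Appendix A.4. No regularity of the spectrum is required.

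**Corollary 3.2.** Fix $\alpha>0$ and $s\ge1$, and let constants depend on them.

1. If $\lambda_i=i^{-\alpha}$, then $\mathbb E R_k(X)\asymp k\log(d/k)$.
2. If $\lambda_i=\exp(-i^{1/s})$, then $\mathbb E R_k(X)\asymp k+(k\log(d/k))^{s/(s+1)}$.

The second decay is typical of Gaussian kernels on $s$-dimensional domains. For such features the logarithm disappears once $k\ge\log^s(d/k)$, although $\Sigma$ is almost surely nonsingular.

**Remark 3.3.** The preference model enters only through Lemma A.1. That lemma also holds for Gaussian linear regression over all $k$-sparse vectors, with least squares as the estimator and without condition (1). All our results therefore hold in that model too.

## 4. Related Works

Shah et al. (2016) and Zhu, Jordan and Jiao (2023) analyze dense preference models, and Yao et al. (2025) introduce the sparse RUM. We use their likelihood arguments in Lemma A.1.

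For fixed-design sparse regression, the lower bounds of Raskutti, Wainwright and Yu (2011), Rigollet and Tsybakov (2011) and Verzelen (2012) deteriorate in proportion to the ratio of extreme sparse eigenvalues. Verzelen singles out the exact dependence on the design as a difficult question. It is known that correlation can reduce prediction risk (Giraud, Huet and Verzelen, 2012; Dalalyan, Hebiri and Lederer, 2017). Pathak and Ma (2024) study a different problem, the worst-case parameter error given the smallest singular value. We know of no earlier identification of the threshold $d/k$, of the optimal factor $1/\log(e\kappa_{2k})$, or of the formula in Theorem 3.3.

That local entropy governs minimax risk goes back to Le Cam and Birgé; see Yang and Barron (1999) and, for star-shaped sets, Prasadan and Neykov (2024). Lemmas A.1 and A.2 are versions of these standard arguments. Our contribution is to evaluate the resulting quantities.

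The lower bounds use restricted invertibility (Bourgain and Tzafriri, 1987; Spielman and Srivastava, 2012). The proof of Theorem 3.3 borrows the overlap decomposition for superposition codes (Joseph and Barron, 2012) and a device from randomized low-rank approximation (Halko, Martinsson and Tropp, 2011). The multilevel design in Appendix A.6 is inspired by expander-based sensing matrices (Berinde et al., 2008). Both quantities in (2) are familiar in kernel methods; see Janz, Akhavan and Tsybakov (2026).

## 5. Conclusion and Future Work

Nonsingularity does not force the logarithm in sparse preference learning. A condition number polynomially below $d/k$ does, and this threshold is sharp. One range remains unresolved: for growing $k$ and $-a^{2/3}<b<\sqrt a$, our bounds differ by a factor of up to $\min\{k,a^{1/6}\}$. We also do not know whether the improved rates can be attained in polynomial time.

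## References

- Berinde, Gilbert, Indyk, Karloff, Strauss (2008). Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*.
- Bourgain, Tzafriri (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*
- Dalalyan, Hebiri, Lederer (2017). On the prediction performance of the Lasso. *Bernoulli*.
- Giraud, Huet, Verzelen (2012). High-dimensional regression with unknown variance. *Statist. Sci.*
- Guo, Shamai, Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
- Halko, Martinsson, Tropp (2011). Finding structure with randomness. *SIAM Review*.
- Janz, Akhavan, Tsybakov (2026). Maximum effective dimension and information gain. arXiv:2608.24450.
- Joseph, Barron (2012). Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Trans. Inf. Theory*.
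- Pathak, Ma (2024). On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.
- Prasadan, Neykov (2024). Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. arXiv preprint.
- Raskutti, Wainwright, Yu (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inf. Theory*.
- Rigollet, Hütter (2023). High-dimensional statistics. arXiv:2310.19244.
- Rigollet, Tsybakov (2011). Exponential screening and optimal rates of sparse estimation. *Ann. Statist.*
- Shah, Balakrishnan, Bradley, Parekh, Ramchandran, Wainwright (2016). Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR*.
- Spielman, Srivastava (2012). An elementary proof of the restricted invertibility theorem. *Israel J. Math.*
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
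- Verzelen (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.*
- Yang, Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*
- Yao, He, Gastpar (2025). Leveraging sparsity for sample-efficient preference learning: a theoretical perspective. *ICML*; arXiv:2501.18282.
- Zhu, Jordan, Jiao (2023). Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. *ICML*.

## Appendix A. Proofs

Appendix A.1 collects tools, A.2–A.4 prove the theorems, and A.5–A.8 prove the lemmas. Throughout, $g$ is a standard Gaussian vector and $\|\cdot\|$ is the Euclidean or operator norm.

### A.1 Tools

We use the following standard facts. For (F1), (F3) and (F4), see Vershynin (2018).

**(F1)** For nonnegative 1-Lipschitz functions $f_1,\dots,f_q$, Gaussian concentration gives $\mathbb E\max_if_i(g)^2\le C(\max_i\mathbb Ef_i(g)^2+\log 2q)$.

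**(F2)** For standard normal variables $z_1,\dots,z_d$ with any dependence, $\mathbb E\max_{|S|\le2k}\sum_{j\in S}z_j^2\le Cka$. Indeed, each sum is at most $8ka+\sum_{j\le d}(z_j^2-4a)_+$.

**(F3)** Let $G$ be a standard Gaussian matrix with $d$ columns. By Chevet's inequality and concentration, with probability at least $1-e^{-ka}$, all $2k$-sparse unit vectors $u$ satisfy $\|K^{1/2}Gu\|^2\le C(\operatorname{tr}K+\|K\|ka)$.

**(F4)** The singular values of a $4d\times d$ standard Gaussian matrix lie in $[\sqrt d/2,7\sqrt d/2]$ with probability at least $1-2e^{-d/8}$.

**(F5)** If $p\ge8k$, there is a family of $k$-subsets of $[p]$, with pairwise symmetric differences of size at least $k/2$, whose log-cardinality is at least $\frac k8\log(1+\frac p{2k})$ (Rigollet and Hütter, 2023, Lemma 4.14).

**(F6)** A matrix with $p$ unit columns and squared operator norm $\rho$ has a submatrix of $\lfloor p/(4\rho)\rfloor$ columns with least singular value at least $1/2$ (Spielman and Srivastava, 2012).

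For $A$ with $d$ independent columns, let $\mathcal C(A)=\{A\theta:\|\theta\|_0\le k\}$. Define

- $\mathcal H(A)$, the largest log-cardinality of a subset of $\mathcal C(A)$ whose pairwise distances lie in $[1,4]$;
- $\mathcal W(A)=\mathbb Ef_A(g)^2$, where $f_A(v)=\sup\{\langle v,Au\rangle:\|u\|_0\le2k,\ \|Au\|\le1\}$.

Both depend only on $A^\top A$ up to scale. Neither changes when columns are rescaled, and neither increases when columns are deleted. Moreover,
$$k\log2\le\mathcal H(A)\le Cka,\qquad \mathcal W(A)\le Cka.\tag{3}$$
Indeed, by volume comparison, a $k$-dimensional ball of radius 2 contains $2^k$ points that are 1-separated, and a ball of radius 4 contains at most $9^k$. The cone $\mathcal C(A)$ is a union of $\binom dk$ subspaces of dimension $k$. The last bound is (F1), applied to the projections onto spans of $2k$ columns.

**Lemma A.1.** Every admissible design satisfies $\mathcal H(X)\lesssim R_k(X)\lesssim\mathcal W(X)$.

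**Lemma A.2.** (i) A subset of $\mathcal C(A)$ with pairwise distances in $[r,Rr]$, $R\ge1$, has log-cardinality at most $\mathcal H(A)\log_2(2R)$.

(ii) If $Z$ takes finitely many values in $\mathcal C(A)$ and is independent of $g$, then for all $\nu>0$,
$$I(Z;Z+\sqrt\nu\,g)-I(Z;Z+\sqrt{2\nu}\,g)\le C\mathcal H(A).$$

By Lemma A.1 and realization, it suffices to bound $\mathcal H$ from below and $\mathcal W$ from above.

### A.2 Proof of Theorem 3.1

Suppose $A$ has $p\ge8k$ columns of squared norm at most $\mu$, and $\|Au\|\ge\|u\|$ for every $2k$-sparse $u$ supported on them. We claim that
$$\mathcal H(A)\ge\frac{c\,k\log(p/k)}{1+\log\mu}.\tag{4}$$
On each support given by (F5), choose a sign vector $\theta$ with $\|A\theta\|^2\le k\mu$. One exists because random signs satisfy this on average. The images have pairwise distances in $[\sqrt{k/2},2\sqrt{k\mu}]$, so Lemma A.2(i) gives (4).

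**Part 1.** Take any $p$ columns of $A$, normalize them, and let $\rho$ be the squared operator norm of the result. If $p/(k\rho)\ge64$, then (F6) selects at least $p/(8\rho)\ge 8k$ of them. After multiplication by 2 they satisfy the hypotheses of (4) with $\mu=4$. If $p/(k\rho)<64$, use (3). In either case,
$$\mathcal H(A)\ge c\,k\Big(1+\big(\log\tfrac p{k\rho}\big)_+\Big).\tag{5}$$
Take $p=d$.

**Part 2.** Scale $A$ so that its smallest $2k$-sparse eigenvalue is 1. Apply (4) with $\mu=\kappa_{2k}$, together with (3).

**Part 3.** Scale so that $I\preceq A^\top A\preceq\kappa I$, where $\kappa=(d/k)e^b$. Let $e^x\ge1$ be a median of the squared column norms. Apply (4) to the columns at or below the median. Apply (5) to those at or above it, for which $\rho\le\kappa e^{-x}$. Each set has at least $d/2$ columns. For a suitable $C$, the number $m=C\mathcal H(A)/k$ therefore satisfies
$$m\ge1,\qquad m\ge\frac a{1+x},\qquad m\ge1+x-b .$$
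Hence $m\ge b_-$ and $m(m+b_+)\ge a$. The latter implies $m\ge a/(\sqrt a+b_+)$, as is seen by treating $m\ge\sqrt a$ and $m<\sqrt a$ separately. Thus $3m\ge\psi(b)$. ∎

### A.3 Proof of Theorem 3.2

We need two constructions.

**Lemma A.3 (Gaussian columns).** In the setting of Section 3.3, $\mathbb E\mathcal W(A)\le C(k+D(\nu_{16k}))$. Moreover, with probability at least $1-2e^{-ka}$, all $2k$-sparse $u$ satisfy $\|Au\|^2\ge4\nu_{16k}\,ka\,\|u\|^2$.

**Lemma A.4 (Multilevel design).** For $a^{2/3}\le m\le a$, some $A$ has $\kappa(A^\top A)\le(d/k)e^{-m}$ and $\mathcal W(A)\le Ckm$.

For $\beta,\Lambda\ge1$, take $N=4d$ and $M=16k+\lceil16ka/\beta\rceil\le d$. Let $K$ have $M$ eigenvalues equal to $\Lambda$ and the rest equal to 1. By (2),
$$\log(1+\Lambda/\nu)\ge\beta\quad\Longrightarrow\quad\nu_{16k}\ge\nu\ \text{ and }\ D(\nu_{16k})\le M+4d/\nu.\tag{6}$$
By Markov's inequality, some sample $A=K^{1/2}G$ has $\mathcal W(A)\le C(k+D(\nu_{16k}))$ and also satisfies the events in Lemma A.3, (F3) and (F4). We always use such a sample.

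**Part 1.** If $\kappa$ is below an absolute constant, take $A=I$. Otherwise take $\beta=\frac12\log\kappa$, $\Lambda=de^\beta$ and $\nu=d$. Then (6) gives $\mathcal W(A)\le C(k+ka/\beta)$. For $2k$-sparse unit $u$, Lemma A.3 and (F3) give $4dka\le\|Au\|^2\le C\Lambda ka$. Hence $\kappa_{2k}\le C\sqrt\kappa\le\kappa$.

**Part 2, $b\ge\sqrt a$.** Take $\Lambda=\kappa/49$, $\nu=d/k$ and $\beta=b/2$. The premise of (6) holds because $b-\log49\ge b/2$. Thus $\mathcal W(A)\le C(k+ka/b)\le Ck\psi(b)$. By (F4), $\kappa(A^\top A)\le49\Lambda=\kappa$.

**Part 2, $b\le-a^{2/3}$.** Apply Lemma A.4 with $m=-b$.

**Part 2, $-a^{2/3}<b<\sqrt a$.** Here $\psi(b)\asymp m:=\sqrt a+b_-$. Lemma A.4, applied with parameter $a^{2/3}$, gives the factor $a^{1/6}$.

For the factor $k$, put $d'=\lceil de^{-2m}\rceil$ and $a'=\log(d'/k)\in[a/2,a]$. We take $C_0$ large enough that the first case of Part 2 applies in dimension $d'$. It gives a matrix $A'$ with $d'$ columns such that
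$$\mathcal W(A')\le Ck\sqrt a,\qquad \kappa(A'^\top A')\le(d'/k)e^{\sqrt{a'}}\le\kappa .$$
Let $A$ be block diagonal with $q=\lceil d/d'\rceil\le 2e^{2m}$ copies of $A'$, with surplus columns deleted. Its Gram matrix also has condition number at most $\kappa$.

A $2k$-sparse vector meets at most $2k$ blocks. By Cauchy–Schwarz, $f_A(g)^2\le2k\max_{i\le q}f_{A'}(g_i)^2$, where $g_i$ is the part of $g$ in block $i$. Now (F1) gives $\mathcal W(A)\le Ck(k\sqrt a+m)\le Ck^2\psi(b)$. ∎

### A.4 Proof of Theorem 3.3 and Corollary 3.2

The upper bound is Lemma A.3. For the lower bound, assume by rotation that $K$ is diagonal. Write $A=K^{1/2}G$ and $\nu=\nu_{k/8}$.

**Step 1: removing the leading directions.** Let $s=\lfloor k/8\rfloor$. Put $r=2s+1$ if $s\ge1$, and $r=0$ otherwise, so that $r\le k/2$. Let $P$ project onto the orthogonal complement of the first $r$ columns of $A$. Set
$$K'=PKP,\qquad\Gamma=\log\det(I+K'/\nu).$$
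We claim that $\mathbb E\Gamma\le ka/4$. For $s=0$ this follows from (2).

For $s\ge1$, let $G_0$ consist of the first $r$ columns of $G$. Split it into its first $s$ rows $G_1$ and its remaining rows $G_2$, and put
$$Q=I-G_0\,[\,G_1^+\ \ 0\,]=\begin{pmatrix}0&0\\-G_2G_1^+&I\end{pmatrix}.$$
Since $PK^{1/2}G_0=0$, we have $K'=PK^{1/2}QQ^\top K^{1/2}P$. The inverse Wishart mean gives $\mathbb E\operatorname{tr}(G_1G_1^\top)^{-1}=s/(r-s-1)=1$, so $\mathbb EQQ^\top=\operatorname{diag}(0,2I)$. Compression by $P$ does not increase eigenvalues, and $\log\det$ is concave. Therefore
$$\mathbb E\Gamma\le\sum_{i>s}\log(1+2\lambda_i/\nu)\le ka/4 .$$

With probability at least $1/2$ we thus have $\Gamma\le ka/2$. Condition on first $r$ columns for which this holds. By interlacing,
$$D':=\operatorname{tr}K'(K'+\nu I)^{-1}\ge D(\nu)-r .$$

**Step 2: a random code.** From the other columns, form $h=k-r\ge k/2$ groups of $q=\lfloor d/k\rfloor$ columns each. Then $h\log q\ge ka/4\ge\Gamma/2$.

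Their projections $x_{j,l}$ under $P$ are i.i.d. $\mathcal N(0,K')$. For $\iota$ uniform on $[q]^h$, let
$$Z_\iota=h^{-1/2}\sum_{j=1}^hx_{j,\iota_j}.$$
Each $x_{j,l}$ is one column of $A$ minus a combination of the first $r$ columns, so $Z_\iota\in\mathcal C(A)$.

Let $I_A(\nu)$ be the mutual information between $Z_\iota$ and $Y=Z_\iota+\sqrt\nu\,g$ for fixed $A$. Averaged over $A$, the vector $Z_\iota$ is $\mathcal N(0,K')$. Concavity of mutual information in the input law gives
$$\mathbb EI_A(2\nu)\le\tfrac12\log\det(I+K'/(2\nu))\le\Gamma/2-D'/4.\tag{7}$$
The last step uses $\log\frac{1+x}{1+x/2}\ge\frac{x}{2(1+x)}$.

**Step 3: the code nearly attains capacity.** Let $p(\cdot\mid z)$ be the $\mathcal N(z,\nu I)$ density. Then
$$\mathbb EI_A(\nu)=-\mathbb E\log\sum_{\iota'}q^{-h}\,\frac{p(Y\mid Z_{\iota'})}{p(Y\mid Z_\iota)} .$$
Condition on $\iota$, the selected columns and $g$, and apply Jensen's inequality to the unselected columns.

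At most $q^{|J|}$ indices $\iota'$ differ from $\iota$ exactly on a set $J\subseteq[h]$. For each of them, the conditional mean of $p(Y\mid Z_{\iota'})$ is $p_J(Y)$. Here $p_J$ is the Gaussian density with mean $h^{-1/2}\sum_{j\notin J}x_{j,\iota_j}$ and covariance $\nu I+|J|K'/h$. Writing $i_J=\log(p(Y\mid Z_\iota)/p_J(Y))$, we obtain
$$\mathbb EI_A(\nu)\ge\mathbb E\min_J\big\{(h-|J|)\log q+i_J\big\}-h\log2 .$$
By concavity of the logarithm,
$$\mathbb Ei_J=\tfrac12\log\det\Big(I+\frac{|J|K'}{h\nu}\Big)\ge\frac{|J|}h\cdot\frac\Gamma2 .$$
So each expression in braces has mean at least $\Gamma/2$.

It remains to control the fluctuations. Let $t_i$ be the eigenvalues of $|J|K'/(h\nu)$. In an eigenbasis, $i_J-\mathbb Ei_J$ is a sum of independent terms $\frac12(U_i^2-V_i^2)$, where $U_i,V_i$ are jointly Gaussian standard normals with correlation $(1+t_i)^{-1/2}$. This quadratic form has eigenvalues $\pm\frac12\sqrt{t_i/(1+t_i)}$. Hence, for $\tau=1/16$,
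$$\mathbb Ee^{-\tau(i_J-\mathbb Ei_J)}=\prod_i\Big(1-\frac{\tau^2t_i}{1+t_i}\Big)^{-1/2}\le e^{\tau^2D'} .$$
There are $2^h$ sets $J$, so $\mathbb E\max_J(\mathbb Ei_J-i_J)\le16h\log2+D'/16$. We conclude that
$$\mathbb EI_A(\nu)\ge\Gamma/2-12k-D'/16.\tag{8}$$

Subtract (7) from (8) and apply Lemma A.2(ii). On an event of probability at least $1/2$, the conditional mean of $C\mathcal H(A)$ is at least $\frac3{16}D(\nu)-13k$. Since always $\mathcal H(A)\ge k\log2$, it follows that $\mathbb E\mathcal H(A)\ge c(k+D(\nu))$. ∎

**Proof of Corollary 3.2.** For Part 1, the upper bound is (3). Write $\nu_{k/8}=x^{-\alpha}$. If $x\ge N$, then $D(\nu_{k/8})\ge N/2\ge ka/2$. Otherwise, splitting the sum at $i=x$ gives
$$ka/8\le\sum_i\log(1+(x/i)^\alpha)\le C_\alpha D(\nu_{k/8}).$$

For Part 2, let $\nu=\exp(-x^{1/s})$ with $x\ge1$. Comparison with integrals gives
$$\tfrac14\min(x,N)\le D(\nu)\le C_sx,\qquad\sum_i\log(1+\lambda_i/\nu)\le C_sx^{1+1/s}.$$
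If $4t\le x\le N$, the terms with $i>t$ alone sum to at least $c_sx^{1+1/s}$.

Put $m=(ka)^{s/(s+1)}\le N$. Taking $x$ to be a small multiple of $m$ shows that $k+D(\nu_{k/8})\gtrsim m$; this is trivial if that multiple is below 1. Taking $x$ to be a large multiple of $k+m$ shows that $D(\nu_{16k})\lesssim k+m$; this is trivial if $x>N$. ∎

### A.5 Proof of Lemma A.3

Take $K$ diagonal, $A=K^{1/2}G$, $\nu=\nu_{16k}$ and $H=16ka$. Let
$$\tilde K=\operatorname{diag}(\min(\lambda_i,\lambda_{2k})),\qquad\tau=1+\lambda_{2k}/\nu .$$
From (2) and $x/(1+x)\le\log(1+x)$, we get $\operatorname{tr}\tilde K\le\tau\nu(16k+H)\le2\tau\nu H$. Also $\|\tilde K\|\le\tau\nu$. By (F3), with probability at least $1-e^{-ka}$,
$$\|\tilde K^{1/2}Gu\|\le C_1\sqrt{\tau\nu H}\,\|u\|\quad\text{for all $2k$-sparse }u,\tag{9}$$
where $C_1\ge1$ is absolute.

For a fixed unit vector $u$, Chernoff's bound gives
$$P\big(\|\tilde K^{1/2}Gu\|^2\le\nu H/2\big)\le e^{H/4}\det(I+\tilde K/\nu)^{-1/2}\le e^{-H/4}\tau^{-k}.$$
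Take a $1/(5C_1\sqrt\tau)$-net of the unit sphere of each $2k$-dimensional coordinate subspace. Together the nets have at most
$$\binom d{2k}(15C_1)^{2k}\tau^k\le e^{3ka}\tau^k$$
points. The powers of $\tau$ cancel in the union bound, so every net point avoids the small-ball event with probability at least $1-e^{-ka}$. Combining this with (9), all $2k$-sparse unit vectors satisfy
$$\|Au\|\ge\|\tilde K^{1/2}Gu\|\ge(2^{-1/2}-1/5)\sqrt{\nu H}\ge2\sqrt{\nu ka}.$$
This proves the second assertion.

Let $S=\{i:\lambda_i>\nu\}$. Then $|S|\le2D(\nu)$ and $\sum_{i\notin S}\lambda_i\le2\nu D(\nu)$. On the event just established,
$$f_A(g)\le\|g_S\|+\frac{U}{2\sqrt{\nu ka}},\qquad U:=\sup_{\|u\|_0\le2k,\ \|u\|=1}\langle g_{S^c},(Au)_{S^c}\rangle .$$
Given $g$, the variable $U$ is the norm of the $2k$ largest-magnitude coordinates of a centered Gaussian vector with coordinate variance $\sum_{i\notin S}\lambda_ig_i^2$. By (F2), $\mathbb EU^2\le Cka\,\nu D(\nu)$.

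This event therefore contributes at most $CD(\nu)$ to $\mathbb E\mathcal W(A)$. By (3), its complement contributes at most $Cka\,e^{-ka}\le C$. ∎

### A.6 Proof of Lemma A.4

If $m>a/4$, take $A=I$. Otherwise set
$$\ell=\lceil a/m\rceil,\qquad s=\lceil m\rceil+1,\qquad T=e^{m/\ell},\qquad q=\lceil ke^{4m}\rceil .$$
Since $m\ge a^{2/3}$,
$$m\ell\ge a,\qquad\ell\le2a^{1/3},\qquad\log T\ge a^{1/3}/2,\qquad(s-1)\log T\ge a/2.\tag{10}$$
The design will have $\ell$ levels with geometrically increasing weights. We show that the image of any sparse vector is essentially supported on $O(km)$ rows.

**Step 1: partitions.** At each level $i\in[\ell]$, assign each column independently and uniformly to one of $q$ buckets. Fix a family of $40k$ buckets. A given column has all its $\ell$ buckets in the family with probability at most $(40k/q)^\ell\le e^{-3m\ell}$. With $j_0=\lceil240k/\ell\rceil$, the probability that at least $j_0$ columns do so is at most
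$$(ed\,e^{-3m\ell}/j_0)^{j_0}\le e^{-m\ell j_0}\le e^{-240km}.$$
There are at most $(e\ell q/(40k))^{40k}\le e^{200km}$ families, so some assignment avoids all these events.

Split each bucket into *blocks* of at most $\lceil d/q\rceil$ columns, using at most $2q$ blocks per level. The following property survives the splitting.

**(P)** For any family of at most $40k$ blocks, at most $240k/\ell$ columns have all their $\ell$ blocks in the family.

**Step 2: the matrix.** Give each block $s$ rows. At level $i$, column $j$ has the vector $T^iv_{ij}$ in the rows of its block and zeros elsewhere. The $v_{ij}$ are independent uniform unit vectors in $\mathbb R^s$. Append $I_d$ as level 0, with singleton blocks and $v_{0j}=1$. The resulting matrix satisfies $A^\top A\succeq I$ and
$$\|A\|^2\le1+\lceil d/q\rceil\sum_{i=1}^\ell T^{2i}\le1+4(d/k)e^{-2m}\le(d/k)e^{-m}.$$

**Step 3: few blocks can cancel.** Call a block at level $i\ge1$ *heavy* for $u$ if it contains a column $j$ with $T^i|u_j|\ge T^{1/2}$. We show that the $v_{ij}$ can be chosen so that every $2k$-sparse $u$ with $\|Au\|^2=k$ has at most $40k$ heavy blocks.

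Suppose $u$ has more. Note that $\|u\|_1\le\sqrt{2k}\,\|Au\|\le2k$. Round its nonzero entries away from zero to multiples of $e^{-m}$, obtaining $u'$. Heavy blocks remain heavy. Over levels $i\ge1$, the block norms of $A(u'-u)$ sum to at most
$$2k\sum_{i=1}^\ell T^ie^{-m}\le4k .$$
At most $k$ blocks of $Au$ have norm above 1. So $Au'$ has norm at most 2 on at least $35k$ blocks that are heavy for $u'$.

Counting integer points in $\ell_1$-balls, the number of possible $u'$ is at most $\binom d{2k}(Ce^m)^{2k}\le e^{3ka}$. Fix one. It has at most $2k\ell$ heavy blocks, hence at most $2^{2k\ell}\le e^{ka}$ subfamilies of them.

In a heavy block, condition on all vectors except that of a column witnessing heaviness. Norm at most 2 confines this vector to a spherical cap of chordal radius $4/\sqrt T$. By (10), the cap has measure at most
$$(4/\sqrt T)^{s-1}\le T^{-(s-1)/4}\le e^{-a/8}.$$
Distinct blocks are independent. The total failure probability is thus at most $e^{4ka-35ka/8}<1$. Fix a successful choice.

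**Step 4: the width.** Let $u$ be $2k$-sparse with $\|Au\|^2=k$. Call a block at level $i\ge0$ *active* if it contains a column $j$ with $T^i|u_j|\ge T^{-1/2}$.

An active block at a positive level is either heavy or contains a column with $T^i|u_j|\in[T^{-1/2},T^{1/2})$. The latter occurs at no more than one level for each $j$. So there are at most $42k$ active blocks at positive levels. If column $j$ is active at level 0, all its other blocks are heavy. By (P), there are at most $240k/\ell$ such columns.

The active blocks therefore comprise at most $Ckm$ rows. The logarithm of the number of possible active families $\mathcal A$ is at most
$$Ck\log(\ell q/k)+C(k/\ell)\log(d\ell/k)\le Ckm .$$

Let $z_{ij}$ be the inner product of $v_{ij}$ with the part of $g$ in the level-$i$ block of column $j$. Each $z_{ij}$ is standard normal. Separating active from inactive blocks gives
$$f_A(g)\le\max_{\mathcal A}\|g_{\mathcal A}\|+\frac1{\sqrt{kT}}\sum_{i=0}^\ell\ \max_{|S|\le2k}\sum_{j\in S}|z_{ij}| .$$
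By (F1), the first term has second moment at most $Ckm$. By (F2) and (10), the second has second moment at most $C(\ell+1)^2ka/T\le k$. ∎

### A.7 Proof of Lemma A.1

**Lower bound.** Take $k$-sparse vectors attaining $\mathcal H=\mathcal H(X)$, scaled to have pairwise $\Sigma$-distances in $[1,4]$. We first move them near the origin.

Fix one of them, $\theta_0$. At least a $2^{-k}$ fraction have the same intersection $J$ of their support with $\operatorname{supp}\theta_0$. From each of these, subtract the restriction of $\theta_0$ to $J$. The results are still $k$-sparse and have the same mutual distances. Each has norm at most $\|\theta-\theta_0\|\le4\lambda_{\min}(\Sigma)^{-1/2}$.

The $2^k$-point packing used for (3), centered at the origin, obeys the same norm bound. The larger of these two packings has a size $M\ge2$ with $\mathcal H/2\le\log M\le Cka$.

Multiply it by $\delta$, where $\delta^2=c\,\sigma^2\log M/(\zeta n)$. For small $c$, condition (1) places the result in $\Theta_{B,k}$. The inequality $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$ and the mean value theorem bound every pairwise divergence by
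$$n\zeta\sigma^{-2}\|\theta-\theta'\|_\Sigma^2\le(\log M)/16 .$$
Fano's inequality for $M\ge3$, and Pinsker's for $M=2$, give testing error at least $1/4$. The minimax risk is therefore at least $\delta^2/16$, so $R_k(X)\ge c\mathcal H/\zeta$.

**Upper bound.** Let $\hat\theta$ minimize the average negative log-likelihood $\mathcal L$ over $\Theta_{B,k}$, and put $\Delta=\hat\theta-\theta^*$. We have $\nabla\mathcal L(\theta^*)=-X^\top V/(n\sigma)$, where the scores $V_i$ are independent, centered and bounded by $\omega$. Assumption 2.1 and $\mathcal L(\hat\theta)\le\mathcal L(\theta^*)$ give
$$\frac\gamma{\sigma^2}\|\Delta\|_\Sigma^2\le\frac{\langle V,X\Delta\rangle}{n\sigma}\le\frac{f_X(V)\,\|\Delta\|_\Sigma}{\sigma\sqrt n}.$$
Thus $n\|\Delta\|_\Sigma^2/\sigma^2\le f_X(V)^2/\gamma^2$.

In the convex order, $V_i$ is dominated by $\omega$ times a random sign, which is in turn dominated by $\omega\sqrt{\pi/2}\,g_i$. Since $f_X^2$ is convex, $R_k(X)\le\pi\omega^2\mathcal W(X)/(2\gamma^2)$. ∎

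### A.8 Proof of Lemma A.2

Write $\mathcal H=\mathcal H(A)$.

**(i)** Consider a subset of $\mathcal C(A)$ of diameter at most $\delta$. Since $\mathcal C(A)$ is a cone, a maximal $(\delta/4)$-separated subset of it has at most $e^{\mathcal H}$ points. The set thus splits into at most $e^{\mathcal H}$ parts of diameter at most $\delta/2$. After $\lfloor\log_2R\rfloor+1$ rounds of splitting, all parts are singletons.

**(ii)** We first bound the estimation error at noise variance 1. Let $r=8\sqrt{\mathcal H}$, and take a maximal $r$-separated subset of the range of $Z$. Let $\hat z$ be its closest point to $z+g$, and let $z_0$ be one of its points within distance $r$ of $z$.

A point at distance $\delta\ge4r$ from $z_0$ is selected only if the component of $g$ in its direction is at least $\delta/2-r\ge\delta/4$. This has probability at most $e^{-\delta^2/32}$. By (i), at most $e^{(j+3)\mathcal H}$ points have $\delta\in[2^jr,2^{j+1}r)$. For $j\ge2$, the estimate therefore falls in this shell with probability at most
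$$e^{(j+3)\mathcal H-2\cdot4^j\mathcal H}\le2^{-4^j}.$$
Summing over shells gives $\mathbb E\|\hat z-z\|^2\le C\mathcal H$.

By scale invariance, the minimum mean squared error for estimating $Z$ from $\sqrt t\,Z+g$ satisfies $\mathrm{mmse}(t)\le C\mathcal H/t$. Guo, Shamai and Verdú (2005) prove that
$$\frac{d}{dt}I(Z;\sqrt t\,Z+g)=\tfrac12\,\mathrm{mmse}(t).$$
Integrating from $1/(2\nu)$ to $1/\nu$ completes the proof. ∎
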